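\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fGu}{\mathfrak{G}_{\mathrm{unif}}}
\newcommand{\mop}{\mathsf{MOP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\set}{\operatorname{set}}
\newcommand{\erc}{\mathrm{er}^{\mathrm{con}}}
\newcommand{\erb}{\mathrm{er}^{\mathrm{br}}}

\title{On Hallucination and Mode Collapse:\\ A Short Proof of the Trade-Off}
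\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model trained on random examples from an unknown language generates \emph{with breadth} if the strings it can output are exactly the unseen strings of that language. Kalavasis, Mehrotra, and Velegkas \cite[STOC]{KMV25} proved that, for models with decidable support, breadth is attainable precisely when the collection of candidate languages is identifiable in the limit. Without breadth, valid unseen strings can be generated at an optimal exponential rate from every countable collection.

We give a short, self-contained proof of the whole theorem. The impossibility result comes from one weighted majority vote. This replaces boosting, the Borel--Cantelli lemmas, and the theorem of Angluin \cite[Tech.~Report]{Ang88} on stochastic identification. Both positive results come from one sampler, in which each language consistent with the data proposes a random unseen string and the proposal that survives longest is returned. The only probabilistic inequality we use is the union bound.

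As a byproduct, the rate for breadth using only membership queries improves from almost exponential to exponential.
\end{abstract}

\section{Introduction}

Gold \cite{Gol67} asked whether a learner that watches an enumeration of an unknown language $K$, taken from a known collection $\cL=\{L_1,L_2,\dots\}$, can eventually name $K$. For many natural collections it cannot \cite{Gol67,Ang80}. Kleinberg and Mullainathan \cite{KM24} showed that a learner can nevertheless always end up producing new strings of $K$. Their algorithm stops hallucinating by retreating to a part of $K$, and they asked whether this loss of variety, or mode collapse, is forced.

Kalavasis, Mehrotra, and Velegkas \cite{KMV25} showed, for i.i.d.\ training data and a broad class of generators, that it is forced exactly when $\cL$ is not identifiable. Their proof first develops a theory of learning curves for identification. That theory relies on a theorem of Angluin \cite{Ang88}, which in turn relies on Pitt's work on probabilistic inference \cite{Pit89}. This raises a question.
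\begin{center}
\emph{Is there a direct passage between generation with breadth from random samples\\ and identification in the limit?}
\end{center}

\subsection{Informal Results}

We give such a passage in both directions, and obtain the main theorem of \cite{KMV25} (their Theorem~3.3) from the definitions alone.

\begin{inftheorem}[see Theorem~\ref{thm:main}]
If $\cL$ is not identifiable in the limit, then no algorithm generates from $\cL$ with breadth at any rate. There is one algorithm, using only membership queries, that avoids hallucinations at an exponential rate for every $\cL$ and achieves breadth at an exponential rate for every identifiable $\cL$. For non-trivial collections, this rate cannot be improved.
\end{inftheorem}

The result also holds in a fully effective form, in which identifiers must be computable (Theorem~\ref{thm:effective}).

\subsection{Technical Overview}

\paragraph{The Existing Route.}
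The impossibility proof in \cite{KMV25} converts a generator with breadth into a statistical identifier. It boosts this identifier by batching, normalizing indices, and applying a Chernoff bound, until the error probabilities are summable. The Borel--Cantelli lemma then gives almost sure convergence on an infinite random stream. Finally, \cite[Corollary~10]{Ang88} transfers identification from random streams to adversarial ones. The positive results use two further constructions: the critical-language algorithm of \cite{KM24} for consistency, and a second boosting argument for breadth.

\paragraph{A. Impossibility by One Vote.}
The theorems of Angluin and Pitt concern the convergence of an infinite random run. A rate concerns one sample size at a time, and we observe that there is no need to pass from the second kind of statement to the first. As in \cite{Ang88}, give position $j$ of the adversary's enumeration the weight $2^{-j}$. Except with probability at most $n2^{-n}$, a sample of size $n$ uses only the first $n$ positions. At time $n$, a deterministic learner can therefore run the generating algorithm on \emph{all} such samples and take a weighted majority of the resulting supports, each with its sample added back. For every large $n$, this majority is exactly $K$.

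\paragraph{B. Consistency and Breadth by One Sampler.}
Each consistent language among $L_1,\dots,L_n$ proposes a random unseen string. We test each proposal against the consistent languages in order, and return the one that passes the most tests before its first failure. Once finitely many specific examples have appeared, the strings of $K$ are exactly those that pass every test up to and including $K$. The proposal of $K$ does so, and hence so does the winner. The possible winners also include all unseen strings of some consistent language. When $\cL$ is identifiable, that language must eventually be $K$.

\subsection{Takeaways and Discussion}

The vote and the sampler are the contributions of this paper. The remaining steps are known arguments, which we credit below and prove in full.

The sampler is not told whether $\cL$ is identifiable. Its guarantees depend only on a finite set of examples having appeared, so they also hold in the limit on every enumeration. It is thus a best-of-both-worlds algorithm in the sense of \cite[Open Question~3]{KMV25}. That paper obtains such an algorithm, and also the exact exponential rate (Proposition~3.10 there), given an oracle for ``$L_i\subseteq L_j$?'' We do not need this oracle. We do not treat the relaxed notions of breadth in \cite{KMV25}, and we make no claims about running time.

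\subsection{Further Related Works}

\paragraph{Identification from Random Examples.}
The distribution induced by an enumeration is due to Angluin \cite{Ang88}, and \cite{KMV25} use it for their relaxed notions of breadth. Removing a learner's randomness by weighing its possible runs goes back at least to Pitt \cite{Pit89}. Kapur and Bilardi \cite{KB96} and Rossmanith \cite{Ros99} also compare random and adversarial presentations. The later treatments we know keep the route described above. Kalavasis, Mehrotra, and Velegkas \cite{KMV24} remove the decidability assumption, and reach the statistical setting through the earlier reductions. Charikar, Pabbaraju, and Tewari \cite{CPT25} rebuild the chain through Pitt's and Angluin's arguments and boosting, in the more general setting of list identification.

\paragraph{Generation Algorithms.}
Kleinberg and Mullainathan \cite{KM24} observed that finitely many examples eliminate every language before $K$ that does not contain $K$. That such a finite set gives an exponential rate is \cite[Lemma~5.11]{KMV25}. Charikar and Pabbaraju \cite{CP24} and Kleinberg and Wei \cite{KW25} generate from intersections of consistent languages, chosen by testing whether an intersection is infinite. Our sampler's support is also such an intersection, minus the sample, but the proposals select it without any such test. Li, Han, Jiang, and Gao \cite{LHJG26} give a short information-theoretic proof of generation without breadth through finite witnesses. Our exponential lower bound is a condensed form of \cite[Lemma~5.10]{KMV25}.

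\paragraph{Locking Sequences.}
Lemma~\ref{lem:lock} is due to Blum and Blum \cite{BB75}, and we use it as in Angluin's tell-tale argument \cite{Ang80}. Baliga, Case, and Jain \cite{BCJ99} showed that the mere existence of tell-tales lets a computable learner eventually output only correct grammars. This is an online antecedent of our breadth guarantee. The search in Section~\ref{sec:effective} is the normal form of Sch\"afer-Richter \cite{SR84} and Fulk \cite{Ful90}.

\section{Model and Preliminaries}

We use the model of \cite{KMV25}. Strings are identified with $\N=\{1,2,\dots\}$, and $[n]=\{1,\dots,n\}$. A collection $\cL=\{L_1,L_2,\dots\}$ is a list of subsets of $\N$, possibly with repetitions. As usual for generation, all languages are infinite. Throughout, \emph{computable} and \emph{decidable} allow membership queries ``$x\in L_i$?'' For a finite sequence $u$, let $\set(u)$ be its set of entries. We say that $u$ is \emph{over} $A$ if $\set(u)\subseteq A$. An \emph{enumeration} of $K$ is an infinite sequence whose set of entries is $K$.

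\begin{definition}[Identification in the Limit \cite{Gol67}]
An \emph{identifier} for $\cL$ is a function $\cI$ from finite sequences to indices with the following property. For every $K\in\cL$ and every enumeration $s_1,s_2,\dots$ of $K$, there is an $i$ with $L_i=K$ such that $\cI(s_1,\dots,s_n)=i$ for all large $n$. We call $\cL$ \emph{identifiable in the limit} if it has an identifier.
\end{definition}

\begin{definition}[Generating Algorithms and $\mop$ \cite{KMV25}]
A \emph{generating algorithm} $\cG=(\cG_n)$ assigns to each $u\in\N^n$ a distribution $\cG_n(u)$ on $\N$. It is computable if a randomized program that samples from $\cG_n(u)$ can be computed from $u$. The \emph{membership oracle problem} ($\mop$) for $\cG_n(u)$ asks whether a given $x$ lies in $\supp\cG_n(u)$. Let $\fG$ be the class of computable generating algorithms for which this problem is decidable for each $n$ and $u$.
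\end{definition}

A distribution $\cP$ is \emph{valid} if its support is a language $K\in\cL$. For $U\sim\cP^n$ and $S=\set(U)$, the errors of $\cG$ for consistency and for breadth are
\[
\erc_n(\cP)=\Pr\bigl[\supp\cG_n(U)\not\subseteq K\setminus S\bigr],
\qquad
\erb_n(\cP)=\Pr\bigl[\supp\cG_n(U)\neq K\setminus S\bigr].
\]

\begin{definition}[Universal Rates \cite{BHM21}]
Let $R(n)\to0$. An algorithm generates \emph{consistently at rate $R$} if every valid $\cP$ has constants $C,c>0$ with $\erc_n(\cP)\le C\,R(cn)$ for all $n$. Generation \emph{with breadth at rate $R$} is defined in the same way using $\erb_n$.
\end{definition}

Finally, $\cL$ is \emph{non-trivial for generation} if some finitely many of its languages have a finite, non-empty intersection.

\section{Overview of Results}

\subsection{Results for Generation with and without Breadth}\label{sec:results}

\begin{theorem}\label{thm:main}
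There is a generating algorithm $\cG^\star\in\fG$ such that the following hold for every countable collection $\cL$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\cL$ is not identifiable in the limit, then every generating algorithm, in $\fG$ or not, has a valid $\cP$ with $\limsup_n\erb_n(\cP)\ge 1/2$. Hence none generates with breadth at any rate.
\item $\cG^\star$ generates consistently at rate $e^{-n}$.
\item If $\cL$ is identifiable in the limit, then $\cG^\star$ generates with breadth at rate $e^{-n}$.
\item If $\cL$ is non-trivial for generation, then no faster rate is possible, even without breadth: every generating algorithm has a valid $\cP$ and $C,c>0$ with $\erc_n(\cP)\ge Ce^{-cn}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

This contains every assertion of \cite[Theorem~3.3]{KMV25}. There, part (a) is stated for algorithms in $\fG$, and part (c) has rate $e^{-g(n)}$ for any given $g(n)=o(n)$. The latter follows because $e^{-cn}=O(e^{-g(n)})$.

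\subsection{Results for Computable Identifiers}\label{sec:results-effective}

One may also read ``identifiable'' as requiring a computable identifier. The reduction in \cite{KMV25} calls the $\mop$ decider from inside the identifier, so under this reading it needs a single decider for all samples. Let $\fGu\subseteq\fG$ consist of the algorithms for which one procedure, given $u$ and $x$, decides whether $x\in\supp\cG_{|u|}(u)$.

\begin{theorem}\label{thm:effective}
Let $\cL$ be a countable collection.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\cL$ has no computable identifier, then no algorithm in $\fGu$ generates with breadth at any rate.
\item Some algorithm in $\fGu$ generates consistently at rate $e^{-n}$.
\item If $\cL$ has a computable identifier, then some algorithm in $\fGu$ generates with breadth at rate $e^{-n}$.
\end{enumerate}
\end{theorem}

The lower bound of Theorem~\ref{thm:main}(d) applies unchanged. Remark~\ref{rem:uniform} shows that the single decider in part (a) is necessary.

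\section{Organization of the Rest of the Paper}

Section~\ref{sec:proofs} proves Theorem~\ref{thm:main}, and Section~\ref{sec:effective} makes the adjustments needed for Theorem~\ref{thm:effective}. Neither proof uses an outside result.

\section{Proofs from Section~\ref{sec:results} (Generation with and without Breadth)}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}(a) (Impossibility of Breadth)}\label{sec:vote}

Suppose that $\cG$ satisfies $\limsup_n\erb_n(\cP)<1/2$ for every valid $\cP$. Put $H(u)=\supp\cG_{|u|}(u)\cup\set(u)$. We claim that the following is an identifier for $\cL$.

\begin{mdframed}
\textbf{The vote.}\quad \textbf{Input:} strings $s_1,\dots,s_n$.
\begin{enumerate}[itemsep=0pt]
\item Each tuple $(j_1,\dots,j_n)\in[n]^n$ has weight $2^{-(j_1+\dots+j_n)}$ and votes for every string in $H(s_{j_1},\dots,s_{j_n})$. Let $M_n$ be the set of strings whose votes weigh more than $1/2$ in total.
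\item Output the least $i\le n$ with $L_i\cap[n]=M_n\cap[n]$, or $1$ if there is none.
\end{enumerate}
\end{mdframed}

Fix an enumeration $s_1,s_2,\dots$ of some $K\in\cL$. Let $J_1,J_2,\dots$ be independent with $\Pr[J_k=j]=2^{-j}$ for $j\ge1$, and let $\cP$ be the law of $s_{J_1}$. Then $\supp\cP=K$, the sequence $(s_{J_1},\dots,s_{J_n})$ has law $\cP^n$, and the weight of a tuple is the probability that it equals $(J_1,\dots,J_n)$.

We have $H=K$ on every sample on which $\cG$ achieves breadth, and $\Pr[J_k>n]=2^{-n}$. By the union bound, the tuples in $[n]^n$ with $H(s_{j_1},\dots,s_{j_n})=K$ have total weight at least
\[
1-\erb_n(\cP)-n2^{-n},
\]
which exceeds $1/2$ for all large $n$. These tuples vote for every string in $K$ and for no other string. The remaining tuples weigh less than $1/2$. Hence $M_n=K$ for all large $n$.

Let $z$ be the least index of $K$. For large $n$, each of $L_1,\dots,L_{z-1}$ differs from $K$ somewhere in $[n]$. So the output is eventually always $z$. \qed

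\subsection{Proof of Theorem~\ref{thm:main}(b) (Consistent Generation)}

The algorithm $\cG^\star$ is as follows.

\begin{mdframed}
\textbf{The sampler $\cG^\star_n(u)$.}\quad Let $S=\set(u)$ and $V=\{i\le n: S\subseteq L_i\}$. If $V=\emptyset$, output $\min(\N\setminus S)$. Otherwise, define the \emph{depth} $d(x)$ of a string $x$ to be the least $i\in V$ with $x\notin L_i$, or $n+1$ if there is none.
\begin{enumerate}[itemsep=0pt]
\item Independently for each $i\in V$, draw a proposal $y_i$ from a distribution with support $L_i\setminus S$.
\item Output the deepest proposal, breaking ties in favor of the least $i$.
\end{enumerate}
\end{mdframed}

For Step~1, draw $y\in\N$ with probability $2^{-y}$ repeatedly until $y\in L_i\setminus S$. This halts almost surely because $L_i$ is infinite. So $\cG^\star$ is computable.

\begin{lemma}[Support of the Sampler]\label{lem:support}
If $V\neq\emptyset$, then
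\[
\supp\cG^\star_n(u)=\{x\notin S: d(x)\ge\theta\},
\qquad\text{where}\qquad
\theta=\max_{i\in V}\ \min_{y\in L_i\setminus S}d(y).
\]
\end{lemma}

\begin{proof}
An index attaining the maximum always proposes a string of depth at least $\theta$. So the winner, which is unseen, has depth at least $\theta$.

Conversely, let $x\notin S$ have $d(x)\ge\theta$, and let $a=\min V$. All strings of $L_a$ have depth greater than $a$, so $\theta>a$, and therefore $x\in L_a$. With positive probability, $y_a=x$ and every other $y_i$ has the least depth in $L_i\setminus S$, which is at most $\theta$. In that event $x$ wins.
\end{proof}

A program that stores $n$, $S$, and the integer $\theta$ decides this support. Thus $\cG^\star\in\fG$.

Now fix the target $K=L_z$. Form a finite set $W\subseteq K$ by choosing one string of $K\setminus L_i$ for each $i<z$ for which there is one. Suppose that $n\ge z$ and $W\subseteq S\subseteq K$. Then $z\in V$, and every $i\in V$ with $i\le z$ has $K\subseteq L_i$. Therefore
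\[
x\in K\iff d(x)>z .
\]
Taking $i=z$ in the definition of $\theta$ gives $\theta>z$. If $i^*\in V$ attains the maximum in that definition, Lemma~\ref{lem:support} yields
\begin{equation}\label{eq:sandwich}
L_{i^*}\setminus S\ \subseteq\ \supp\cG^\star_n(u)\ \subseteq\ K\setminus S .
\end{equation}
So for $n\ge z$, consistency can fail only if $W\not\subseteq S$. For any $\cP$ with support $K$ and any finite $W\subseteq K$, there are $C,c>0$ with
\begin{equation}\label{eq:tail}
\Pr[W\not\subseteq S]\ \le\ \sum_{x\in W}\bigl(1-\cP(x)\bigr)^n\ \le\ Ce^{-cn}.
\end{equation}
Enlarging $C$ covers the finitely many $n<z$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c) (Breadth for Identifiable Collections)}

Let $\cI$ be an identifier for $\cL$. A finite sequence $\tau$ \emph{locks} $K$ if $\tau$ is over $K$ and $\cI(\tau\rho)=\cI(\tau)$ for every finite sequence $\rho$ over $K$.

\begin{lemma}[Locking Sequences \cite{BB75}]\label{lem:lock}
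Every $K\in\cL$ is locked by some $\tau$, and every such $\tau$ satisfies $L_{\cI(\tau)}=K$.
\end{lemma}

\begin{proof}
If no sequence locks $K$, alternately append the next element of $K$ and a finite sequence over $K$ that changes the guess of $\cI$. This builds an enumeration of $K$ on which $\cI$ does not converge, a contradiction. If $\tau$ locks $K$, extend $\tau$ to an enumeration of $K$. On it $\cI$ converges to $\cI(\tau)$, which is therefore an index of $K$.
\end{proof}

Let $\tau$ lock $K$, and add its entries to the set $W$ above. Suppose again that $n\ge z$ and $W\subseteq S\subseteq K$. From $i^*\in V$ and \eqref{eq:sandwich} we get $\set(\tau)\subseteq S\subseteq L_{i^*}\subseteq K$. Hence $\tau$ also locks $L_{i^*}$, and Lemma~\ref{lem:lock} gives $L_{i^*}=L_{\cI(\tau)}=K$. So both inclusions in \eqref{eq:sandwich} are equalities, and \eqref{eq:tail} gives the rate. \qed

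\subsection{Proof of Theorem~\ref{thm:main}(d) (Optimality of the Rate)}

Let $K_1,\dots,K_m\in\cL$ have a finite, non-empty intersection $F$. Let $\cP_j$ be the equal mixture of the uniform distribution on $F$ and any distribution with support $K_j$. Each $\cP_j$ is valid.

For $n\ge|F|$, fix $u\in F^n$ with $\set(u)=F$. The sets $K_j\setminus F$ have no common element, so they cannot all contain the non-empty set $\supp\cG_n(u)$. The sample $u$ has probability at least $(2|F|)^{-n}$ under every $\cP_j^n$. Thus some $j$ satisfies $\erc_n(\cP_j)\ge(2|F|)^{-n}$, and one value of $j$ does so for infinitely many $n$. \qed

\section{Proofs from Section~\ref{sec:results-effective} (Computable Identifiers)}\label{sec:effective}

\begin{proof}[Proof of Theorem~\ref{thm:effective}]
(a) For $\cG\in\fGu$, testing whether $x\in M_n$ takes finitely many calls to the decider and a finite sum of rationals. So the identifier of Section~\ref{sec:vote} is computable.

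(b) Run the sampler with the proposals $y_i=\min(L_i\setminus S)$. The output is a single string computable from $u$, so this algorithm is in $\fGu$. The string lies in $\supp\cG^\star_n(u)$, so the algorithm is consistent whenever $\cG^\star$ is.

(c) Let $\cI$ be a computable identifier, and fix a computable list of all finite sequences. On input $u\in\N^n$, let $S=\set(u)$, and let $D$ be the finite set of sequences over $S$ of length at most $n$. Find the first $\tau\in D$, in the order of the list, such that $\cI(\tau\rho)=\cI(\tau)$ for all $\rho\in D$. Put $i=\cI(\tau)$, or $i=1$ if there is no such $\tau$. Output the rejection sampler with support $L_i\setminus S$. Since $i$ is computable from $u$, this algorithm is in $\fGu$.

Fix $K\in\cL$, and let $\tau^*$ be the first sequence in the list that locks $K$. For each of the finitely many earlier sequences $\tau$ over $K$, choose $\rho_\tau$ over $K$ with $\cI(\tau\rho_\tau)\ne\cI(\tau)$. Let $W$ be the set of entries of $\tau^*$ and of all the $\rho_\tau$, and let $n_0$ bound their lengths.

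Suppose that $n\ge n_0$ and $W\subseteq S\subseteq K$. Then $\tau^*$ lies in $D$ and passes the test. Every earlier $\tau\in D$ is over $K$ and fails the test at $\rho_\tau\in D$. So the search finds $\tau^*$, and the support is $K\setminus S$ by Lemma~\ref{lem:lock}. The rate follows from \eqref{eq:tail}.
\end{proof}

\begin{remark}[The Single Decider Is Needed]\label{rem:uniform}
Theorem~\ref{thm:effective}(a) is false with $\fG$ in place of $\fGu$. A \emph{tell-tale} of $K$ is a finite $T\subseteq K$ such that no $L\in\cL$ has $T\subseteq L\subsetneq K$. Adding a tell-tale to $W$ already forces $L_{i^*}=K$ in \eqref{eq:sandwich}. So $\cG^\star\in\fG$ achieves breadth whenever every language has one. However, Angluin \cite{Ang80} constructed a collection with computable membership in which every language has a tell-tale, but which has no computable identifier.

To fit her example to our conventions, add one fixed infinite set of new strings to every language. Then adjoin two infinite languages, on further new strings, that share exactly one string. The resulting collection is non-trivial and still has tell-tales. A computable identifier for it would give one for her collection, by interleaving the fixed infinite set with the input.
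\end{remark}

\end{document}
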